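# U-Boost for Functions of Majority Votes: Below the Square-Root Exponent

Claude

*Autonomous unpublished manuscript*

We study boosting when the label is an arbitrary function of $k$ weighted majority votes of $n$ weak classifiers, with no assumption on the input distribution. The intersection of two halfspaces is the basic case, and the known algorithms for it take time exponential in about $\sqrt n$. We show that a version of U-Boost needs only $2^{\tilde O(n^{1/3})}$ rounds and statistical queries for two votes, and that the exponent is $(k-1)/(2k-1)<1/2$ for every fixed $k$. The same bound holds for the running time if all votes but one have floating-point weights with short mantissas and unrestricted exponents. If all but one have polynomially bounded integer weights, the time is quasi-polynomial. For general real weights, one step, which uses only unlabeled data, remains an exhaustive search. The proof combines a Bregman divergence between monomials in the votes with the geometry of numbers. All the bounds hold under input-dependent mislabeling.

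## 1 Introduction

Boosting combines weak classifiers into a weighted majority vote (Freund & Schapire, 1997). Murata, Takenouchi, Kanamori, and Eguchi (2004) described it as a sequence of Bregman projections and obtained the U-Boost family. They noted that Bayes optimality depends on the richness of the decision functions, and they left the rate of convergence and the stopping rule open.

These questions are already difficult one step outside the linear model. Suppose that a vote chooses among three labels and we observe only whether the first label wins. The target is then an intersection of two halfspaces. Whether such targets can be learned in polynomial time under every distribution is a long-standing problem. For functions of a fixed number of halfspaces, earlier approaches fall into three types:

- **Polynomial representation:** If all weights are integers bounded by $W$, rational approximation of the sign gives time $n^{O(\log nW)}$ (Beigel, Reingold, & Spielman, 1995; Klivans, O'Donnell, & Servedio, 2004). For large weights this approach is blocked. Two halfspaces can require degree $\Omega(\sqrt n)$ even when the weights are powers of two, and $\Omega(n)$ in general (Sherstov, 2013a, 2013b). A fixed feature space representing all intersections needs dimension $2^{\Omega(\sqrt n)}$ (Bun & Juvekar, 2026).
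- **Margin:** Faster methods are available when the data stay away from the decision boundary (Klivans & Servedio, 2008; Patel & Vempala, 2026).
- **Localization:** Alman, Patel, and Servedio (2026) obtain time $2^{\tilde O(\sqrt n)}$ for arbitrary halfspaces, even with real inputs. A later treatment of two halfspaces ("Learning intersections," 2026) has, to our knowledge, the same power of $n$ in the exponent.

In this letter, we go below that power on the Boolean cube. We do not represent the target everywhere. We construct polynomials that identify it wherever they are not extremely small, and this is enough for one step of boosting.

Several ingredients are borrowed. Outlier removal is from Blum, Frieze, Kannan, and Vempala (1998) and Dunagan and Vempala (2004), and the one-variable polynomial is Newman's (1964). Correcting a model on sets defined by its own predictions follows Hébert-Johnson, Kim, Reingold, and Rothblum (2018). A polynomial vanishing at every possible rounding error appears in Arora and Ge (2011). Our two lattice arguments are in the spirit of Andrews (1963) and Bombieri and Pila (1989). The new steps are the choice of monomials in section 3.3 and the reductions of the range of a vote in sections 4.2 and 4.3.

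Section 2 gives the algorithm and the main theorem. Section 3 develops the geometry, and section 4 derives the error bound and gives examples. The last section states what remains open.

## 2 U-Boost with Products of Weak Classifiers

We identify an input with the vector $x\in\{0,1\}^n$ of outputs of $n$ weak classifiers. Let $\mu$ be its distribution, $\mathcal X$ the support of $\mu$, and $\mathcal Y$ the label set. There are $k$ unknown votes,
$$a_i(x)=\langle w_i,x\rangle,\qquad \sigma(x)=(\operatorname{sgn}a_1(x),\dots,\operatorname{sgn}a_k(x)),$$
none of which vanishes on $\mathcal X$. Constant coordinates can supply thresholds and break ties. For an unknown map $\Phi:\{\pm1\}^k\to\mathcal Y$ and a known $\eta\in[0,1)$, the true conditional distribution satisfies
$$p(\Phi(\sigma(x))\mid x)\ge1-\eta\qquad(x\in\mathcal X).\tag{2.1}$$
The noiseless case is $\eta=0$. Otherwise the mislabeling may depend on $x$ in any way, and we aim at error close to $\eta$, as Diakonikolas, Gouleakis, and Tzamos (2019) did for one halfspace.

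Throughout, $k\ge2$ and $|\mathcal Y|$ are fixed and $n$ is sufficiently large. Constants $C$ and those in $O(\cdot)$ depend only on $k$ and $|\mathcal Y|$, and $\tilde O$ also hides powers of $\ln n$.

The last vector $w_k$ is always arbitrary. For the others, we consider the three cases in Table 1, each with an index $\Delta$.

**Table 1: Conditions on the Weights.**

| Case | Entries of $w_1,\dots,w_{k-1}$ | $\Delta$ | $\Delta$ for $k=2$ |
|---|---|---|---|
| A | integers of modulus at most $W$ | $(\ln nW)^{1-1/k}$ | $\sqrt{\ln nW}$ |
| B | $m2^e$ with $m,e\in\mathbb Z$ and $\lvert m\rvert<2^b$ | $(nb)^{(k-1)/(2k-1)}$ | $(nb)^{1/3}$ |
| C | arbitrary real numbers | $n^{(k-1)/(2k-1)}$ | $n^{1/3}$ |

Put
$$D=\lceil\Delta\ln^4n\rceil,\qquad \rho=n^{-26D}.\tag{2.2}$$
We assume $D\le n$, since otherwise the bounds below allow us to tabulate the labels over the whole cube.

We use the square-type function $U(z)=(z+1)^2/2$ of Murata et al. (2004). Its divergence, and the edge of a decision function $f$ at a model $q$, are
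$$D_U(p,q)=\frac12E_\mu\sum_y\{p(y|x)-q(y|x)\}^2,\qquad e(f)=E_\mu\sum_y\{p(y|x)-q(y|x)\}f(x,y).$$
Estimating an edge is a statistical query in the sense of Kearns (1998). Our version of U-Boost takes a step of fixed length and rebuilds its decision functions in every round.

**U-Boost Algorithm with Products.**

**Input:** $\eta$, $D$, and a source of examples. Every estimate uses fresh examples.

**Initialize:** $q(y|x)=1/|\mathcal Y|$.

**Repeat** the following steps, where $H(x)=\operatorname{argmax}_yq(y|x)$.

**Step 1:** Put $\mathcal F=\{I(y=H(x))\}$, and estimate to within $1/(4n)$ the measure of
$$B=\{x:\max_yq(y|x)\le1-\eta-1/n\}.\tag{2.3}$$
If the estimate is at least $3/(4n)$, choose $B'\subset B$: in cases A and B take $B'=B$, and in case C use the rule of section 4.3. Construct the set $S\subset B'$ and the polynomials $f_1,\dots,f_R$ of section 3.2. Add to $\mathcal F$ all the functions
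$$I(y=y')\,I(x\in S)\,f_j(x)\qquad(y'\in\mathcal Y,\ j\le R).$$

**Step 2:** Estimate all edges in $\mathcal F$ to within $\rho/4$. If every estimate has modulus below $3\rho/4$, stop. Otherwise select an $f$ whose estimate has the largest modulus, and let $\alpha=\pm\rho/2$ have the sign of that estimate.

**Step 3:** Replace $q(\cdot|x)$ by the Euclidean projection of $q(\cdot|x)+\alpha f(x,\cdot)$ onto the probability simplex.

**Output:** The classifier $H$.

**Theorem 1.** *For every $\mu$ and every $p$ satisfying condition 2.1, with probability at least $0.99$ the output satisfies*
$$\Pr\{H(x)\ne y\}\le\eta+3/n.$$
*The numbers of rounds, examples, and statistical queries are $2^{\tilde O(\Delta)}$, and the labels are used only through queries of tolerance $2^{-\tilde O(\Delta)}$. In cases A and B, the running time is $2^{\tilde O(\Delta)}$. In case C, the same time bound holds apart from the choice of $B'$, which uses only unlabeled examples.*

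The proof is completed in section 4.4.

## 3 Geometrical Structure

### 3.1 Pythagorean Inequality

Every $f\in\mathcal F$ satisfies $\sum_yf(x,y)^2\le1$, because $|f_j|\le1$ on $S$ as shown below.

**Theorem 2.** *If the estimates have the stated accuracy, the algorithm makes at most $4/\rho^2$ updates.*

**Proof.** The selected function has $\alpha e(f)\ge\rho^2/4$, so that
$$D_U(p,q+\alpha f)\le D_U(p,q)-\alpha e(f)+\alpha^2/2\le D_U(p,q)-\rho^2/8.$$
The simplex is convex and contains $p(\cdot|x)$. By the Pythagorean inequality, the projection does not increase the divergence from $p$. The initial divergence is at most $1/2$. ∎

Rounding each $q(\cdot|x)$ within the simplex by a distance of at most $\rho^2/32$ costs at most half of this decrease. Thus, $O(D\ln n)$ bits suffice for the values of $q$.

### 3.2 Removal of Outliers

Let $\mu'$ be $\mu$ conditioned on $B'$. Draw a multiset $T$ of $N=n^{25D}$ points from $\mu'$. Call a point $x$ *exposed at degree $j$* if some polynomial $P$ of degree at most $j$ has
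$$P(x)^2>\frac{n^{8j}}N\sum_{z\in T}P(z)^2.\tag{3.1}$$
Delete points from $T$, one at a time, as long as one of them is exposed at some degree $1\le j\le D$. The number $N$ is kept fixed. Let $S$ consist of the points of $B'$ that are not exposed at any of these degrees with respect to the final $T$. Then $T\subset S$, and membership in $S$ is decided by linear algebra. In the analysis, $B$, $B'$, and $S$ are regarded as subsets of $\mathcal X$.

A polynomial of degree at most $D$ that vanishes on $T$ also vanishes on $S$. Let $f_1,\dots,f_R$ be a basis of the polynomials of degree at most $D$ on $S$, orthonormal for the quadratic form on the right of equation 3.1 with $j=D$. Then $R\le n^{2D}$ and $|f_j|\le1$ on $S$. Moreover, if $P=\sum_j\gamma_jf_j$ on $S$, then
$$\sum_j|\gamma_j|\le\sqrt R\,\|\gamma\|_2\le n^{5D}\max_S|P|.\tag{3.2}$$

**Theorem 3.** *The set $S$ is nonempty. With probability at least $1-n^{-100D}$, every polynomial $P$ of degree at most $j$, where $1\le j\le D$, satisfies*
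$$\mu'\{x\in S:|P(x)|\ge n^{-9j}\max_S|P|\}\ge n^{-9j}.\tag{3.3}$$

**Proof.** Let $G_j$ be the Gram matrix, summed over $T$, of the multilinear monomials of degree at most $j$. It is an integer matrix of order at most $n^{2j}$. The product of its nonzero eigenvalues is therefore a positive integer, whose logarithm is at most $n^{2j}\ln(Nn^{2j})\le n^{2j+2}$.

Deleting $x$ either lowers the rank of $G_j$ or multiplies this product by $1-\ell$, where $\ell=\max_PP(x)^2/\sum_TP^2$. If $x$ is exposed at degree $j$, then $\ell>n^{8j}/N$. The rank drops at most $n^{2j}$ times, so the number of deletions at degree $j$ is at most
$$n^{2j}+n^{2j}\cdot n^{2j+2}\cdot Nn^{-8j}\le2N/n^2.$$
Summing over $j\le D\le n$ shows that $T$ remains nonempty.

Let $M=\max_S|P|$. We may assume $M>0$, since the case $M=0$ follows from $P=1$. By the definition of $S$, we have $N^{-1}\sum_TP^2\ge n^{-8j}M^2$. Since $P^2\le M^2$ on $T$, at least $Nn^{-8j}/2$ of the original points lie in $S$ and have $P^2\ge n^{-8j}M^2/2$.

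Within $B'$, this event is defined by at most $2D+1$ polynomial inequalities of degree at most $2D$. Such events form a class of VC dimension $v\le n^{6D}$. With probability $1-\delta$, all their frequencies are within $C\sqrt{(v\ln N+\ln(1/\delta))/N}$ of their probabilities (Vapnik & Chervonenkis, 1971). For $\delta=n^{-100D}$, this is less than $n^{-8D}/4$, which proves equation 3.3. ∎

### 3.3 Bregman Divergence Between Monomials

The main difficulty is that one vote may be exponentially small wherever another is large. We overcome it by replacing the votes with monomials in them that have the same signs and are all large at a common point.

Let $c_1,\dots,c_k$ be nowhere vanishing functions on a finite set $Y$, scaled so that $\max_Y|c_i|=1$. Define
$$u(x)=(\ln|c_1(x)|,\dots,\ln|c_k(x)|),\qquad \psi(\theta)=\max_{x\in Y}\langle\theta,u(x)\rangle.$$
The function $\psi$ is convex and positively homogeneous. If $x^*$ attains $\psi(\omega)$, then $u(x^*)$ is a subgradient at $\omega$, and the corresponding Bregman divergence is
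$$d_\psi(\theta,\omega)=\psi(\theta)-\langle\theta,u(x^*)\rangle.\tag{3.4}$$
It is the logarithm of the factor by which $\prod_j|c_j|^{\theta_j}$ falls short of its maximum at $x^*$. Below, $e_i$ denotes the $i$th unit vector.

**Theorem 4.** *Let $\Lambda\ge1$, and suppose that some $x_0\in Y$ has $|c_i(x_0)|\ge e^{-\Lambda}$ for all $i$. Put $h=\max\{2k,\lceil\Lambda^{(k-1)/(2k)}\rceil\}$. Then there are $x^*\in Y$ and $\theta^1,\dots,\theta^k\in\mathbb Z^k$, with all entries in $[h,Ch]$, such that*
$$\theta^i\equiv e_i\pmod2,\qquad \psi(\theta^i)-\langle\theta^i,u(x^*)\rangle\le Ch.\tag{3.5}$$

**Proof.** Put $l=k-1$ and $r=lh^{-1-1/l}\le1/2$. Take $\omega=(t,1)$ with $t$ uniform on $[1,2]^l$, and let $x^*$ attain $\psi(\omega)$.

First, we bound the divergence near $\omega$. The convex function $\varphi(t)=\psi(t,1)$ lies between $-4k\Lambda$ and $0$ on $[0,4]^l$. Its coordinate slopes on $[1/2,5/2]^l$ are therefore $O(\Lambda)$. Consider the second differences
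$$\delta_j(t)=\varphi(t+re_j)+\varphi(t-re_j)-2\varphi(t)\ge0.$$
The integral of $\delta_j$ over $t_j\in[1,2]$ equals
$$\Bigl(\int_{2-r}^2-\int_{1-r}^1\Bigr)\{\varphi(t+re_j)-\varphi(t)\}\,dt_j=O(\Lambda r^2).$$
By Markov's inequality, $\sum_j\delta_j(t)\le C\Lambda r^2$ with probability at least $3/4$.

The function $v\mapsto d_\psi((t+v,1),\omega)$ is convex and nonnegative, and its values at $re_j$ and $-re_j$ add up to $\delta_j(t)$. On the above event, we obtain
$$d_\psi((t+v,1),\omega)\le C\Lambda r^2\qquad(\|v\|_1\le r).\tag{3.6}$$

Next, we find lattice points near the ray through $\omega$. Define a norm by
$$\|\theta\|_t=\max\Bigl\{|\theta_k|/h,\ h^{1/l}\max_{j\le l}|\theta_j-\theta_kt_j|\Bigr\}.$$
Its unit ball has volume $2^k$. A nonzero integer vector of norm below $1/8$ must have $\theta_k\ne0$, and after a change of sign, $1\le\theta_k<h/8$. For each such $\theta_k$, the numbers $\theta_kt_j$ are independent and uniform modulo $1$. The probability that such a vector exists is thus at most $(h/8)\cdot4^{-l}h^{-1}\le1/32$. Fix $t$ for which there is none and equation 3.6 holds.

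Minkowski's second theorem states that the product of the successive minima of $\mathbb Z^k$, multiplied by the volume of the unit ball, is at most $2^k$ (Cassels, 1959). The first minimum is at least $1/8$, so there are $k$ independent integer vectors of norm at most $8^l$. By rounding coefficients with respect to their doubles, every point of $\mathbb R^k$ is within $C_0=k8^l$ of each coset $e_i+2\mathbb Z^k$.

Choose $\theta^i$ in this coset within $C_0$ of $2C_0h\omega$. Then
$$\theta^i=\theta^i_k\,(t+v,1),\qquad C_0h\le\theta^i_k\le3C_0h,\qquad\|v\|_1\le r.$$
Its entries lie in $[h,9C_0h]$. By homogeneity and equation 3.6,
$$d_\psi(\theta^i,\omega)\le C\Lambda h^{-1-2/l}\le Ch,$$
because $h^{2+2/l}=h^{2k/(k-1)}\ge\Lambda$. ∎

### 3.4 Separation of Sign Patterns

We now describe the property of the votes that allows one boosting step.

**Definition 1 (tame votes).** *Let $\Lambda\ge1$, and let $J$ be a positive integer. The votes are $(\Lambda,J)$-tame on $S$ if there are a nonempty $Y\subset S$, polynomials $c_1,\dots,c_k$ of degree at most $2k$, and a polynomial $\kappa$ of degree at most $2k^2J$ with the following properties:*

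1. *On $Y$, each $c_i$ is nonzero and has the sign of $a_i$.*
2. *Some $x_0\in Y$ has $|c_i(x_0)|\ge e^{-\Lambda}\max_Y|c_i|$ for all $i$.*
3. *The polynomial $\kappa$ vanishes on $S\setminus Y$, and $n^{-2kJ}\le|\kappa|/|c_1\cdots c_k|^J\le n^{2kJ}$ on $Y$.*

Thus, $\kappa$ behaves like a monomial on $Y$ and is exactly zero on the rest of $S$.

**Theorem 5.** *Suppose that the votes are $(\Lambda,J)$-tame on $S$ and that, for a sufficiently large constant $C$,*
$$D\ge C(\Lambda^{1-1/k}\ln^2n+J).\tag{3.7}$$
*Then there are nonnegative polynomials $P_\tau$, $\tau\in\{\pm1\}^k$, of degree at most $D$, with $M=\max_\tau\max_SP_\tau>0$, such that every $x\in S$ satisfies at least one of*
$$P_\tau(x)\le\frac{P_{\sigma(x)}(x)}{2^{k+1}n}\quad\text{for all }\tau\ne\sigma(x),\tag{3.8}$$
$$P_\tau(x)\le n^{-20D}M\quad\text{for all }\tau.\tag{3.9}$$

**Proof.** Rescale the $c_i$, and $\kappa$ accordingly, so that $\max_Y|c_i|=1$. Apply theorem 4 and put
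$$A_i=e^{-\psi(\theta^i)}\prod_jc_j^{\theta^i_j}.$$
These polynomials have degree $O(h)$. On $Y$, we have $|A_i|\le1$, and $\operatorname{sgn}A_i=\operatorname{sgn}a_i$ by the parity of $\theta^i$. Also, $|A_i(x^*)|\ge e^{-Ch}$.

Let $m=\lceil C_1h\ln n\rceil$, where $C_1$ is chosen below, and let $\nu=\lceil\log_4(2^{k+1}n)\rceil$. Define
$$g(z)=\prod_{j=0}^m\Bigl(\frac{z+e^{-j}}{1+e^{-j}}\Bigr)^{2\nu}.$$
Then $g\ge0$ everywhere, $g\le1$ on $[-1,1]$, and $g(z)\ge z^{\deg g}$ on $[0,1]$. For $z\in[e^{-m},1]$, all the ratios $|z-e^{-j}|/(z+e^{-j})$ are at most $1$, and one is at most $(e-1)/(e+1)<1/2$. Hence,
$$g(-z)\le g(z)/(2^{k+1}n)\qquad(e^{-m}\le z\le1).\tag{3.10}$$

For an integer $s$ with $s\ge\deg g$ and $sh\ge J$, put
$$P_\tau=\Bigl(\frac{\kappa\,(A_1\cdots A_k)^s}{(c_1\cdots c_k)^J}\Bigr)^2\prod_ig(\tau_iA_i).\tag{3.11}$$
The denominator cancels because all entries of $\theta^i$ are at least $h$. Thus, $P_\tau$ is a nonnegative polynomial of degree at most $C_2sh$, where $C_2$ does not depend on $C_1$. Take $s=\lfloor D/(C_2h)\rfloor$. Since $h^2=O(\Lambda^{1-1/k})$, both conditions on $s$ follow from equation 3.7 when its constant is large in terms of $C_1$ and $C_2$.

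Evaluation at $x^*$ with $\tau=\sigma(x^*)$ gives
$$M\ge n^{-4kJ}\exp\{-Ckh(2s+\deg g)\}\ge n^{-C_3D},$$
where $C_3$ also does not depend on $C_1$.

On $S\setminus Y$, all the $P_\tau$ vanish. If $x\in Y$ and $|A_i(x)|\ge e^{-m}$ for all $i$, then equation 3.10 gives equation 3.8. At the remaining points of $Y$,
$$P_\tau(x)\le n^{4kJ}e^{-2sm}\le n^{(4k-C_1/C_2)D}.$$
The choice $C_1=C_2(4k+C_3+20)$ gives equation 3.9. ∎

## 4 Statistical Properties

### 4.1 Error Rate Property

Points of the type 3.9 may be treated incorrectly, but theorem 3 shows that they cannot outweigh the others.

**Theorem 6.** *Suppose that $\mu(B')\ge n^{-D}$, that equation 3.3 holds, and that the hypotheses of theorem 5 hold. Then some $f\in\mathcal F$ has $|e(f)|\ge\rho$.*

**Proof.** For $x\in S$, put
$$Q(x)=\sum_\tau P_\tau(x)\{p(\Phi(\tau)|x)-q(\Phi(\tau)|x)\}.$$
By equations 2.1 and 2.3, the expression in braces is at least $1/n$ for $\tau=\sigma(x)$. It is always at least $-1$. Hence, $Q(x)\ge P_{\sigma(x)}(x)/(2n)$ under equation 3.8, and $Q(x)\ge-2^kn^{-20D}M$ under equation 3.9.

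Apply equation 3.3 to a polynomial $P_\tau$ that attains $M$. It is at least $n^{-9D}M$ on a subset of $S$ of $\mu'$-measure at least $n^{-9D}$. These points violate equation 3.9, so they satisfy equation 3.8 and have $P_{\sigma(x)}(x)\ge P_\tau(x)$. Therefore,
$$E_{\mu'}[I(x\in S)Q(x)]\ge M\Bigl(\frac{n^{-18D}}{2n}-2^kn^{-20D}\Bigr)\ge Mn^{-19D}.$$
Expand the $2^k$ polynomials in the basis $f_j$ and use equation 3.2. One of the resulting decision functions has an edge of modulus at least $\mu(B')2^{-k}n^{-24D}\ge\rho$. ∎

It remains to prove tameness in the three cases.

### 4.2 Integer and Floating-Point Weights

**Theorem 7.** *In cases A and B, the votes are tame on every nonempty $S\subset\mathcal X$, with parameters satisfying equation 3.7.*

**Proof.** In case A, we have $1\le|a_i|\le nW$ for $i<k$. Take $Y=S$, $c_i=a_i$, $\kappa=a_1\cdots a_k$, and $J=1$, and let $x_0$ maximize $|a_k|$. Then $\Lambda=\ln nW$ suffices.

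In case B, put
$$s=\lceil(nb)^{k/(2k-1)}\rceil,\qquad G=\min\{n,\lfloor n(b+\log_2n)/s\rfloor+1\},\qquad J=4G+1.$$
Consider one floating-point vote $a=\langle w,x\rangle$ and a nonempty $Y'\subset S$, and let $M=\max_{Y'}|a|$. Choose an integer $\ell_0$ with $M/(8n)<2^{\ell_0}\le M/(4n)$.

For each of the $s$ integers $\ell\in(\ell_0-s,\ell_0]$, round the entries of $2^{-\ell}w$ toward zero. An entry $m2^e$ of $w$ has a rounding error larger than $1/n$ only if $e<\ell<e+b+\log_2n$. By averaging, there is an $\ell$ for which at most $n(b+\log_2n)/s$ entries have such an error. The rounded vote $\tilde a$ is integer-valued and satisfies
$$|2^{-\ell}a(x)-\tilde a(x)|\le G.\tag{4.1}$$

Define
$$Y''=\{x\in Y':|\tilde a(x)|>2G\},\qquad \kappa_a=\prod_{v=-2G}^{2G}2^\ell(\tilde a-v).$$
The polynomial $\kappa_a$ vanishes on $Y'\setminus Y''$. The set $Y''$ contains a maximizer of $|a|$ on $Y'$, because $2^{-\ell}M\ge4n$. On $Y''$, we have
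$$\frac{|\tilde a|}2\le2^{-\ell}|a|\le\frac{3|\tilde a|}2,\qquad\frac{|\tilde a|}{2G+1}\le|\tilde a-v|\le2|\tilde a|.$$
It follows that, on $Y''$,
$$n^{-2J}\le|\kappa_a|/|a|^J\le n^{2J},\qquad |a|\ge2^\ell\ge2^{-s}M/(8n).\tag{4.2}$$

Apply this construction successively to $a_1,\dots,a_{k-1}$, starting from $S$, and let $Y$ be the last set. Take $c_i=a_i$ and $\kappa=a_k^J\prod_{i<k}\kappa_{a_i}$, and let $x_0$ maximize $|a_k|$ on $Y$. By equation 4.2, definition 1 holds with $\Lambda=s+\ln8n$. Finally, $\Lambda^{1-1/k}=O(\Delta)$ and $J=O(\Delta\ln n)$, so equation 3.7 holds. ∎

### 4.3 Arbitrary Weights

General weights need not admit a good rounding. We use the integrality of the inputs instead, and choose $B'$ so that approximate linear relations on large subsets can be replaced by exact ones.

Let $\mathcal E$ be the family of ellipsoids $E$ centered at the origin, possibly of lower dimension, whose linear span $V$ is spanned by $E\cap\{0,1\}^n$. Give $V$ the Euclidean structure in which $E$ is the unit ball, and put
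$$v(E)=-\ln\operatorname{covol}_E(\mathbb Z^n\cap V).$$
The lattice contains a spanning set of vectors of length at most $1$. Hadamard's inequality therefore gives $v(E)\ge0$. The ball of radius $\sqrt n$ contains the cube and has $v=(n/2)\ln n$.

Put $\lambda=n^{-k/(2k-1)}$, so that $\lambda n=\Delta$. In case C, step 1 takes $B'=B\cap E$, where $E\in\mathcal E$ maximizes, within a factor of $2$,
$$\mu(B\cap E)\,e^{-\lambda v(E)}.\tag{4.3}$$
Since $\mu(B)\ge1/(2n)$, comparison with the ball gives
$$\mu(B')\ge\mu(B)n^{-\Delta/2}/2\ge n^{-D}.\tag{4.4}$$

The family $\mathcal E$ has VC dimension $O(n^2)$, so $n^{O(D)}$ unlabeled examples determine the objective accurately enough. The search is finite, since it suffices to examine the smallest centered ellipsoid around each subset of the cube. We do not claim that it is efficient.

**Theorem 8.** *Let $Z\subset B'$ have $\mu'(Z)\ge\delta>0$. For every linear form $a$ and every $x\in E\cap\operatorname{span}Z$,*
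$$|a(x)|\le2\sqrt n\,(2/\delta)^{1/\lambda}\max_Z|a|.\tag{4.5}$$

**Proof.** Put $V'=\operatorname{span}Z$ and $E'=E\cap V'$. The covolume of $\mathbb Z^n\cap V$ is the product of two factors: the covolume of $\mathbb Z^n\cap V'$, and that of the projection of $\mathbb Z^n\cap V$ onto the orthogonal complement of $V'$ in $V$. The projected lattice contains a spanning set of vectors of length at most $1$, so its covolume is at most $1$. Hence, $v(E')\le v(E)$.

We may assume that $a$ is not zero on $V'$. Put $t=\max_Z|a|/\max_{E'}|a|>0$. Choose orthonormal coordinates $\xi_j$ on $V'$ in which $a$ is a multiple of $\xi_1$. The ellipsoid
$$E''=\Bigl\{\frac{\xi_1^2}{nt^2}+\Bigl(1-\frac1n\Bigr)\sum_{j>1}\xi_j^2\le1\Bigr\}$$
contains $Z$ and belongs to $\mathcal E$. Its volume is at most $2t\sqrt n$ times that of $E'$, so that $v(E'')\le v(E)+\ln(2t\sqrt n)$.

Comparing $E''$ with $E$ in equation 4.3 gives $\delta(2t\sqrt n)^{-\lambda}\le2$. Thus, $1/t\le2\sqrt n(2/\delta)^{1/\lambda}$. ∎

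**Theorem 9.** *In case C, if equation 3.3 holds, the votes are tame on $S$, with parameters satisfying equation 3.7.*

**Proof.** Put $\delta=n^{-18k}/k$. Choose $\Lambda=O(\lambda^{-1}\ln n)$ so that $e^\Lambda$ exceeds both $n^{18k}$ and the factor in equation 4.5. Starting from $Y_0=S$, define for $i=1,\dots,k-1$
$$Z_i=\{x\in Y_{i-1}:|a_i(x)|<e^{-\Lambda}\max_{Y_{i-1}}|a_i|\}.$$

If $\mu'(Z_i)<\delta$, put $z_i=1$. Otherwise theorem 8 shows that a maximizer of $|a_i|$ on $Y_{i-1}$ lies outside $\operatorname{span}Z_i$. In that case, let $z_i$ be a linear form that vanishes on $Z_i$ but not at this maximizer. In both cases, the set $Y_i=\{x\in Y_{i-1}:z_i(x)\ne0\}$ is nonempty.

Take
$$Y=Y_{k-1},\qquad c_i=a_i\ \ (i<k),\qquad c_k=a_k\prod_{i<k}z_i^2,\qquad\kappa=c_1\cdots c_k,\qquad J=1.$$
Properties 1 and 3 of definition 1 hold, and $Y=\{x\in S:c_k(x)\ne0\}$.

By equation 3.3 with $j=2k$, we have $|c_k|\ge n^{-18k}\max_S|c_k|$ on a subset of $S$ of $\mu'$-measure at least $k\delta$. Choose $x_0$ in this subset and outside all the $Z_i$ of measure below $\delta$. Since $c_k(x_0)\ne0$, the point belongs to $Y$ and also avoids the other $Z_i$. This proves property 2. Finally, $\Lambda^{1-1/k}=O(\Delta\ln n)$, so equation 3.7 holds. ∎

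### 4.4 Proof of Theorem 1

By theorem 2, there are $O(n^{52D})$ rounds as long as the estimates are accurate. In each round, Hoeffding's inequality and the VC inequality show that $n^{O(D)}$ fresh examples make all estimates accurate, with failure probability at most $n^{-100D}$. Examples from $\mu'$ are obtained by rejection, since $\mu(B')\ge n^{-D}$ in all three cases. Together with theorem 3, a union bound shows that all rounds succeed with probability at least $0.99$.

When the algorithm stops, every $f\in\mathcal F$ has $|e(f)|<\rho$. If step 1 had constructed $S$ in that round, theorems 6, 7, and 9 would give a contradiction. Hence, $\mu(B)<1/n$. The edge of $I(y=H(x))$ now gives
$$\Pr\{H(x)\ne y\}\le E_\mu\{1-q(H(x)|x)\}+\rho\le\eta+\frac1n+\mu(B)+\rho\le\eta+\frac3n.$$

The current model is evaluated at a new input by replaying the earlier rounds. The construction of section 3.2 uses linear algebra on integer matrices of total size $n^{O(D)}$. Apart from the search in equation 4.3, the whole cost is therefore $n^{O(D)}=2^{\tilde O(\Delta)}$. Labels enter only through the edges. ∎

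### 4.5 Illustrative Examples

**Example 1 (a majority and an arbitrary halfspace).** Their intersection can have polynomially large threshold degree (Sherstov, 2013a). It belongs to case A with $W=O(n)$, and is therefore learned in quasi-polynomial time under every distribution.

**Example 2 (powers of two).** Case B with $b=1$ contains decision lists, comparisons of binary numbers, and all votes with weights $0$ or $\pm2^e$. Any function of such a vote and one arbitrary halfspace is learned in time $2^{\tilde O(n^{1/3})}$.

**Example 3 (merged labels).** Take a three-label vote with arbitrary confidence rates and merge two of its labels. This is case C with $k=2$. Given unlabeled examples, it is learned from $2^{\tilde O(n^{1/3})}$ statistical queries of tolerance $2^{-\tilde O(n^{1/3})}$. In particular, no fixed input distribution on the cube gives a statistical query lower bound of $2^{\Omega(\sqrt n)}$ for intersections of two halfspaces, although their dimension complexity is that large (Bun & Juvekar, 2026).

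## 5 Conclusion

We have given U-Boost a choice of decision functions, a stopping rule, and a convergence bound for labels determined by a fixed number of majority votes. The gain comes from two sources. A small Bregman divergence between monomials lets polynomials of degree about $\Lambda^{1-1/k}$ handle votes of range $e^\Lambda$. Exact zeros reduce the range to $e^\Lambda$ at a cost of about $n/\Lambda$ in the exponent. Balancing the two gives $n^{(k-1)/(2k-1)}$.

The result falls short of a faster running time when all weights are arbitrary. That would follow from an efficient method for the label-free problem 4.3. The argument also uses the integrality of the inputs, so it does not improve the bound of Alman et al. (2026) over $\mathbb R^n$. Polynomial-time learning of two halfspaces remains open.
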